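\documentclass{article}

\usepackage{amsfonts,amsmath,amssymb,amsthm,dsfont,enumerate,indentfirst}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\usepackage[onehalfspacing]{setspace}
\usepackage{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\id}{\mathds{1}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\VaR}{\mathrm{VaR}}
\newcommand{\ES}{\mathrm{ES}}
\newcommand{\DQ}{\mathrm{DQ}}
\newcommand{\DQVaR}{\DQ^{\VaR}_\alpha}
\newcommand{\DQES}{\DQ^{\ES}_\alpha}
\newcommand{\wDQVaR}{\widehat{\DQ}{}^{\VaR}_\alpha}
\newcommand{\wDQES}{\widehat{\DQ}{}^{\ES}_\alpha}
\newcommand{\esssup}{\mathrm{ess\mbox{-}sup}}
\newcommand{\op}{o_{\p}}
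\newcommand{\Op}{O_{\p}}
\newcommand{\lawto}{\stackrel{\mathrm d}{\longrightarrow}}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}
\renewcommand{\epsilon}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{A short proof of asymptotic normality for\\ empirical diversification quotients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The diversification quotient (DQ) of \citet{HLW25} measures the benefit of pooling risks by a ratio of two probability levels. \citet{HLZ25} showed that its empirical estimators based on Value at Risk (VaR) and Expected Shortfall (ES) are asymptotically normal, for both independent and strongly mixing data. We give a short proof of all four of these limit theorems, with the same asymptotic variances. The proof expands a monotone function at deterministic points and then applies one elementary lemma. The only limit theorem it quotes is the central limit theorem for a real-valued sample mean. It uses no strong approximation, no functional limit theorem and no preliminary consistency result for DQ. The assumptions become weaker as well. For VaR, differentiability at single points and summable mixing coefficients suffice. For ES, no density is needed, and second moments suffice in the independent case.
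\end{abstract}

\section{Introduction}

Pooling assets is meant to make a portfolio safer, and a diversification index records how far it succeeds. The classical diversification ratio (e.g., \citet{T07}) does so by comparing amounts of capital before and after pooling. The diversification quotient (DQ), proposed and axiomatized by \citet{HLW25}, compares probability levels instead. It asks at which level the pooled loss is covered by the capital that the assets require separately at a given level $\alpha$.

The leading examples are built from Value at Risk (VaR) and Expected Shortfall (ES); see \citet{HLW23}. In applications they must be estimated, and the model-free choice is to evaluate DQ at the empirical distribution. The main result of \citet{HLZ25}, stated as their Theorems 2--5, is that both estimators are asymptotically normal with explicit variances, for i.i.d.~and for strongly mixing data. Their proof, which is the only one we know, draws on strong approximations of empirical processes, the modulus of continuity of the Brownian bridge, Bahadur representations and the strong consistency of the estimators. The purpose of this paper is to prove the same result without this machinery.

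Our argument owes its ingredients to the literature on a single loss. \citet{G71} obtained a weak form of the representation of \citet{B66} from monotonicity and a variance computation, and \citet{FFW14} proved such a representation under mixing. \citet{ZH16} showed that the empirical ES needs no density to be asymptotically normal. \citet{WZ23} traced this fact to a deterministic bound on the error made by linearizing an integrated quantile, an approach developed further by \citet{GWZ25}. Inverses of ES in its level have also been studied: by \citet{MSU18} at a known threshold, by \citet{LW23} at an estimated quantile, and by \citet{LZH26} through the empirical ES process.

We observe that both DQ estimators are obtained by evaluating or inverting random functions that are monotone in one real variable. Such a function only has to be expanded at \emph{deterministic} points at distance $u/\sqrt N$ from the true value, where $N$ is the sample size. Monotonicity then handles random arguments and inverses, and yields the $\sqrt N$ rate at the same time (Lemma \ref{lem:mono}). The two expansions we need take a few lines each (Lemmas \ref{lem:cdf} and \ref{lem:es}). Lemma \ref{lem:mono} is the device of \citet{G71} in a general form, and the inequality behind Lemma \ref{lem:es} is a version of Corollary 2.1 of \citet{WZ23}. We claim neither idea as new. Our contribution is to show that these two ideas suffice for DQ (Theorems \ref{thm:VaR} and \ref{thm:ES}).

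Serial dependence requires no second argument. It affects the remainder terms only through the variance of a relative frequency, which is bounded directly from the definition of mixing. One proof therefore covers dependent data too (Theorems \ref{thm:VaRmix} and \ref{thm:ESmix}).

Section \ref{sec:2} fixes notation and records some elementary identities. The limit theorems are stated in Section \ref{sec:3} for independent data and in Section \ref{sec:4} for mixing data. Section \ref{sec:5} checks that they contain the theorems of \citet{HLZ25} and compares the proofs, and Section \ref{sec:6} concludes. The proofs are given in Appendix \ref{app}.

\section{Definitions and preliminary facts}\label{sec:2}

Let $\bX=(X_1,\dots,X_n)$ be a vector of losses with total $S=\sum_{i=1}^nX_i$, and put $[n]=\{1,\dots,n\}$. The distribution functions of $X_i$ and $S$ are $F_i$ and $G$. Monotonicity is never meant strictly, and $\mathrm N(0,0)$ is the point mass at $0$. For a loss $Y$ and a level $\beta\in(0,1)$, set
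$$
\VaR_\beta(Y)=\inf\{x\in\R:\p(Y\le x)\ge1-\beta\},\qquad
\ES_\beta(Y)=\frac1\beta\int_0^\beta\VaR_\gamma(Y)\dd\gamma,
$$
where $Y$ is taken to be integrable for ES. Both quantities decrease in $\beta$. We fix $\alpha\in(0,1)$ and write $t_i=\VaR_\alpha(X_i)$ for $i\in[n]$ and $t_{n+1}=\sum_{i=1}^nt_i$.

\begin{definition}[\citealp{HLW25}]\label{def:DQ}
For $\rho\in\{\VaR,\ES\}$,
$$
\DQ^\rho_\alpha(\bX)=\frac1\alpha\inf\left\{\beta\in(0,1):\rho_\beta(S)\le\sum_{i=1}^n\rho_\alpha(X_i)\right\},\qquad\mbox{with }\inf\varnothing=1.
$$
\end{definition}

The data $\bX^{(1)},\bX^{(2)},\dots$ all have the law of $\bX$. A hat means that this law is replaced by the empirical distribution of $\bX^{(1)},\dots,\bX^{(N)}$. This defines $\widehat\p$, $\widehat\E$, $\widehat F_i$, $\widehat G$, $\widehat t_i$, $\widehat\VaR$ and $\widehat\ES$, as well as the estimators $\wDQVaR(N)$ and $\wDQES(N)$. For a function $Y=h(\bX)$, let $Y^{(k)}=h(\bX^{(k)})$ and
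$$
\nu_N[Y]=\sqrt N\big(\widehat\E[Y]-\E[Y]\big)=\frac1{\sqrt N}\sum_{k=1}^N\big(Y^{(k)}-\E[Y]\big).
$$

The following standard facts hold for every distribution, and hence also for empirical ones. By right-continuity of distribution functions,
\begin{equation}\label{eq:switch}
\VaR_\beta(Y)\le x\iff\p(Y>x)\le\beta.
\end{equation}
Let $t\in\R$ and $\p(Y>t)\le p\le\p(Y\ge t)$. By \eqref{eq:switch}, $\VaR_\gamma(Y)-t$ is nonnegative for $\gamma<p$ and nonpositive for $\gamma>p$. Since $\gamma\mapsto\VaR_\gamma(Y)$ has the law of $Y$ under Lebesgue measure on $(0,1)$, we get
\begin{equation}\label{eq:stoploss}
\E[(Y-t)_+]=\int_0^p\big(\VaR_\gamma(Y)-t\big)\dd\gamma.
\end{equation}
When $t=\VaR_\beta(Y)$, we have $\p(Y>t)\le\beta\le\p(Y\ge t)$, and the choice $p=\beta$ gives the identity of \citet{RU02},
\begin{equation}\label{eq:RU}
\E[(Y-t)_+]=\beta\big(\ES_\beta(Y)-t\big).
\end{equation}
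Finally, \eqref{eq:switch} and Definition \ref{def:DQ} give the formula of \citet{HLW25},
\begin{equation}\label{eq:DQVaR}
\alpha\,\DQVaR(\bX)=\p(S>t_{n+1})=1-G(t_{n+1}).
\end{equation}

\section{Asymptotic normality for i.i.d.~samples}\label{sec:3}

For VaR we need one derivative of each distribution function, at one point.

\begin{assumption}\label{ass:VaR}
Each $F_i$ is differentiable at $t_i$, with derivative $f_i(t_i)>0$, and $G$ is differentiable at $t_{n+1}$, with derivative $g(t_{n+1})\ge0$.
\end{assumption}

Under this assumption, define
$$
\bI=\big(\id_{\{X_1\le t_1\}},\dots,\id_{\{X_n\le t_n\}},\id_{\{S\le t_{n+1}\}}\big),\qquad
\bA_\VaR=\frac1\alpha\left(\frac{g(t_{n+1})}{f_1(t_1)},\dots,\frac{g(t_{n+1})}{f_n(t_n)},-1\right).
$$

\begin{theorem}[VaR, independent data]\label{thm:VaR}
If the data are i.i.d.~and Assumption \ref{ass:VaR} holds, then
\begin{equation}\label{eq:linVaR}
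\sqrt N\big(\wDQVaR(N)-\DQVaR(\bX)\big)=\nu_N[\bA_\VaR^\top\bI]+\op(1).
\end{equation}
The limit law is $\mathrm N(0,\bA_\VaR^\top\Sigma_\VaR\bA_\VaR)$, where $\Sigma_\VaR$ is the covariance matrix of $\bI$.
\end{theorem}

For ES we first exclude the case in which the separate capital covers every possible loss.

\begin{assumption}\label{ass:inner}
The $X_i$ are integrable and $T:=\sum_{i=1}^n\ES_\alpha(X_i)<\esssup(S)$.
\end{assumption}

\begin{proposition}\label{prop:level}
Under Assumption \ref{ass:inner}, the level $\alpha^*=\alpha\,\DQES(\bX)$ lies in $(0,\alpha]$, and $\ES_{\alpha^*}(S)=T>\VaR_{\alpha^*}(S)$.
\end{proposition}

Write $s=\VaR_{\alpha^*}(S)$ and $c=(s-T)/\DQES(\bX)<0$, and define
$$
\bY=\big((X_1-t_1)_+,\dots,(X_n-t_n)_+,(S-s)_+\big),\qquad
\bA_\ES=\left(\frac1\alpha,\dots,\frac1\alpha,-\frac1{\alpha^*}\right).
$$
The next assumption says that the quantiles $t_1,\dots,t_n,s$ are unique. It permits atoms.

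\begin{assumption}\label{ass:ES}
For $i\in[n]$ and $x>t_i$, we have $\p(X_i>x)<\alpha$. For $x>s$, we have $\p(S>x)<\alpha^*$.
\end{assumption}

\begin{theorem}[ES, independent data]\label{thm:ES}
If the data are i.i.d., Assumptions \ref{ass:inner} and \ref{ass:ES} hold, and $\E[(X_i)_+^2]<\infty$ for $i\in[n]$, then
\begin{equation}\label{eq:linES}
\sqrt N\big(\wDQES(N)-\DQES(\bX)\big)=\frac1c\,\nu_N[\bA_\ES^\top\bY]+\op(1).
\end{equation}
The limit law is $\mathrm N(0,\bA_\ES^\top\Sigma_\ES\bA_\ES/c^2)$, where $\Sigma_\ES$ is the covariance matrix of $\bY$.
\end{theorem}

\section{DQ estimators under dependence}\label{sec:4}

We denote the strong mixing (or $\alpha$-mixing) coefficients by $a(m)$, keeping $\alpha$ for the level.

\begin{definition}\label{def:mix}
For $m\ge1$, $a(m)$ is the supremum of $|\p(A\cap B)-\p(A)\p(B)|$ over $k\ge1$, $A\in\sigma(\bX^{(j)}:j\le k)$ and $B\in\sigma(\bX^{(j)}:j\ge k+m)$.
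\end{definition}

\begin{assumption}\label{ass:mix}
The sequence $\{\bX^{(k)}\}_{k\ge1}$ is strictly stationary and $\sum_{m\ge1}a(m)<\infty$.
\end{assumption}

Independent samples satisfy this assumption with $a(m)=0$. For a vector $\mathbf V$ of functions of $\bX$, put
$$
\Sigma(\mathbf V)=\var(\mathbf V^{(1)})+2\sum_{k=2}^\infty\cov(\mathbf V^{(1)},\mathbf V^{(k)}).
$$
This matrix need not be symmetric, but only its quadratic form is used. The series converges absolutely in both theorems below.

\begin{theorem}[VaR, mixing data]\label{thm:VaRmix}
Under Assumptions \ref{ass:VaR} and \ref{ass:mix}, the expansion \eqref{eq:linVaR} holds, and the limit law is $\mathrm N(0,\bA_\VaR^\top\Sigma(\bI)\bA_\VaR)$.
\end{theorem}

\begin{theorem}[ES, mixing data]\label{thm:ESmix}
Let Assumptions \ref{ass:inner}, \ref{ass:ES} and \ref{ass:mix} hold. Suppose that, for some $\delta>0$,
$$
\E[(X_i)_+^{2+\delta}]<\infty\ \mbox{ for }i\in[n]\qquad\mbox{and}\qquad\sum_{m\ge1}a(m)^{\delta/(2+\delta)}<\infty.
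$$
Then the expansion \eqref{eq:linES} holds, and the limit law is $\mathrm N(0,\bA_\ES^\top\Sigma(\bY)\bA_\ES/c^2)$.
\end{theorem}

\section{Comparison with the earlier theorems and proofs}\label{sec:5}

Theorems \ref{thm:VaR}--\ref{thm:ESmix} contain Theorems 2--5 of \citet{HLZ25}, in that order. The estimators and the variances are the same, so only the hypotheses need checking.
\begin{enumerate}[(i)]
\item Their Assumptions 3 and 8 require $F_i$ to have a positive derivative at $t_i$, and $G$ to have a density that is continuous at $t_{n+1}$. Each implies our Assumption \ref{ass:VaR}.
\item Their Assumption 4 is our Assumption \ref{ass:inner}. Their Assumptions 5 and 9 give $F_i$ and $G$ positive densities to the right of $t_i$ and $s$, which implies our Assumption \ref{ass:ES}. They also require moments of order greater than $2$ and $5/2$, respectively.
\item Their Assumption 7 requires stationarity, $a(m)=O(m^{-5-\epsilon})$ for some $\epsilon>0$, and the absence of ties. This implies our Assumption \ref{ass:mix}. It also gives $\sum_ma(m)^{1/5}<\infty$, so Theorem \ref{thm:ESmix} applies with $\delta=1/2$. We need no condition on ties.
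\end{enumerate}

\begin{remark}
We correct two evident misprints in Theorem 4 of \citet{HLZ25}. The level called $p$ there is read as $\alpha$, with the conditions on $F_i$ imposed at $t_i$. Also, the printed vector of indicators lacks the last coordinate $\id_{\{S\le t_{n+1}\}}$, which is needed for the dimensions to agree and is present in their proof.
\end{remark}

The simplification occurs in three places. First, to evaluate $\widehat G$ at the random point $\widehat t_{n+1}$, \citet{HLZ25} couple the empirical process with a Brownian bridge, or with a Kiefer process under mixing \citep{PP80}, and apply a modulus of continuity. They also quote a Bahadur representation for each sampling scheme. Lemmas \ref{lem:mono} and \ref{lem:cdf} replace all of these tools. Second, for ES they integrate a Bahadur expansion over the whole tail, which calls for control of its remainder at all levels near $0$. The single inequality \eqref{eq:gap} replaces this step. Third, they linearize ES between $\alpha^*$ and its estimator, and so must first prove that the estimator is consistent. We linearize at deterministic levels, and consistency in probability comes out as a consequence. Their strong consistency theorem for general convex risk measures is a separate result, which we neither use nor reprove.

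One could also approach these theorems through the functional delta method, or through Corollary 3.3 of \citet{GWZ25} for the ES part. Both routes need a $\sqrt N$ rate for the empirical distribution function that is uniform in its argument, and under mixing this is a substantial input. Our proof needs only the variance bound \eqref{eq:var}, applied to one event at a time.

\section{Conclusion}\label{sec:6}

The asymptotic normality of the empirical DQ based on VaR and ES follows from two pointwise expansions, a lemma on monotone functions and a scalar central limit theorem. The same argument serves independent and mixing data, and it requires less smoothness, fewer moments and slower mixing than were previously assumed.

Two questions seem natural for further work. One is whether the expansions \eqref{eq:linVaR} and \eqref{eq:linES} can be used to justify the residual-based bootstrap applied by \citet{HLZ25}. The other is what happens when $\alpha$ tends to $0$ as the sample grows.

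\appendix
\section{Proofs}\label{app}

\subsection{Proof of Proposition \ref{prop:level}}

The function $\beta\mapsto\ES_\beta(S)$ is continuous and decreasing, and tends to $\esssup(S)>T$ as $\beta\downarrow0$. Subadditivity of ES gives $\ES_\alpha(S)\le T$. Hence $\alpha^*\in(0,\alpha]$ and $\ES_{\alpha^*}(S)=T$. With $s=\VaR_{\alpha^*}(S)$, we have $s\le T<\esssup(S)$, so \eqref{eq:RU} gives $\alpha^*(T-s)=\E[(S-s)_+]>0$. \qed

\subsection{Three lemmas}

The first lemma passes from deterministic to random arguments.

\begin{lemma}\label{lem:mono}
Let $D_N:\R\to[-\infty,\infty]$ be random increasing functions, $W_N=\Op(1)$, and $b\ge0$ a constant. Suppose that $D_N(u)=W_N+bu+\op(1)$ for each fixed $u\in\R$.
\begin{enumerate}[(i)]
\item If $U_N=\Op(1)$, then $D_N(U_N)=W_N+bU_N+\op(1)$.
\item If $b>0$, then $\inf\{u:D_N(u)\ge0\}=-W_N/b+\op(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
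(i) Put $R_N(u)=D_N(u)-W_N-bu$. Given $\epsilon>0$, take an integer $K>b/\epsilon$ and let $\Gamma$ be the finite set of multiples of $1/K$ in $[-K,K]$. If $u$ lies between neighbouring points $v<v'$ of $\Gamma$, then $R_N(v)-\epsilon\le R_N(u)\le R_N(v')+\epsilon$ by monotonicity. Thus
$$
\p\big(|R_N(U_N)|>2\epsilon\big)\le\p(|U_N|>K)+\sum_{v\in\Gamma}\p\big(|R_N(v)|>\epsilon\big).
$$
Let $N\to\infty$ and then $K\to\infty$.

(ii) By (i), $D_N(-W_N/b\pm\epsilon)=\pm b\epsilon+\op(1)$ for each $\epsilon>0$. With probability tending to one, $D_N$ therefore changes sign between these two points, and the infimum lies between them.
\end{proof}

From now on Assumption \ref{ass:mix} is in force; it holds in all four theorems. Let $A=\{\bX\in B\}$ for a Borel set $B$. The covariance of $\id_{\{\bX^{(k)}\in B\}}$ and $\id_{\{\bX^{(k+m)}\in B\}}$ is at most $a(m)$ by Definition \ref{def:mix}, and it is also at most $\p(A)$. Therefore
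\begin{equation}\label{eq:var}
\var\big(\nu_N[\id_A]\big)\le\p(A)+2\sum_{m\ge1}\min\{a(m),\p(A)\}.
\end{equation}
The right side is finite, and by dominated convergence it tends to $0$ with $\p(A)$. By Chebyshev's inequality, for deterministic sets of this form,
\begin{equation}\label{eq:freq}
\nu_N[\id_A]=\Op(1),\qquad\mbox{and}\qquad\nu_N[\id_{A_N}]=\op(1)\ \mbox{ whenever }\p(A_N)\to0.
\end{equation}
In the next two lemmas, $Y$ is one of $X_1,\dots,X_n,S$, and $u\in\R$ is fixed.

\begin{lemma}\label{lem:cdf}
If the distribution function $H$ of $Y$ is differentiable at $t$, then
$$
\sqrt N\big(\widehat H(t+u/\sqrt N)-H(t)\big)=\nu_N[\id_{\{Y\le t\}}]+H'(t)u+\op(1).
$$
\end{lemma}

\begin{proof}
Let $A_N$ be the event that $Y$ lies in the left-open, right-closed interval with endpoints $t$ and $t+u/\sqrt N$. The left side equals
$$
\nu_N[\id_{\{Y\le t\}}]+\sqrt N\big(H(t+u/\sqrt N)-H(t)\big)+\operatorname{sign}(u)\,\nu_N[\id_{A_N}].
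$$
The second term tends to $H'(t)u$. The third is $\op(1)$ by \eqref{eq:freq}, since $H$ is continuous at $t$.
\end{proof}

\begin{lemma}\label{lem:es}
Let $Y$ be integrable, $\beta\in(0,1)$ and $t=\VaR_\beta(Y)$. Suppose that $\p(Y>x)<\beta$ for all $x>t$, and that $\nu_N[(Y-t)_+]=\Op(1)$. Then, with $\beta_N=\beta+u/\sqrt N$,
$$
\sqrt N\big(\widehat\ES_{\beta_N}(Y)-\ES_\beta(Y)\big)=\frac{\nu_N[(Y-t)_+]-u\big(\ES_\beta(Y)-t\big)}{\beta}+\op(1).
$$
\end{lemma}

\begin{proof}
Take $N$ so large that $\beta_N\in(0,1)$. Write $q_N(\gamma)=\widehat\VaR_\gamma(Y)$, and let $p_N$ be the point of $[\widehat\p(Y>t),\widehat\p(Y\ge t)]$ nearest to $\beta$. The function $q_N-t$ is decreasing, nonnegative before $p_N$ and nonpositive after $p_N$. Hence \eqref{eq:stoploss}, applied to the empirical distribution, gives
\begin{equation}\label{eq:gap}
\Big|\widehat\E[(Y-t)_+]-\beta_N\big(\widehat\ES_{\beta_N}(Y)-t\big)\Big|
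=\left|\int_{\beta_N}^{p_N}\big(q_N(\gamma)-t\big)\dd\gamma\right|
\le|p_N-\beta_N|\,|q_N(\beta_N)-t|.
\end{equation}
Since $\p(Y>t)\le\beta\le\p(Y\ge t)$, the first factor is $\Op(N^{-1/2})$ by \eqref{eq:freq}. The second factor is $\op(1)$. Indeed, for $\epsilon>0$ we have $\p(Y>t+\epsilon)<\beta<\p(Y>t-\epsilon)$, by hypothesis and \eqref{eq:switch}. By \eqref{eq:freq}, with probability tending to one, $\widehat\p(Y>t+\epsilon)<\beta_N<\widehat\p(Y>t-\epsilon)$, and then $|q_N(\beta_N)-t|\le\epsilon$ by \eqref{eq:switch}.

Thus $\beta_N(\widehat\ES_{\beta_N}(Y)-t)=\widehat\E[(Y-t)_+]+\op(N^{-1/2})$. Subtracting \eqref{eq:RU} and multiplying by $\sqrt N$, we get
$$
\beta_N\sqrt N\big(\widehat\ES_{\beta_N}(Y)-\ES_\beta(Y)\big)+u\big(\ES_\beta(Y)-t\big)=\nu_N[(Y-t)_+]+\op(1).
$$
As $\beta_N\to\beta$ and the right side is $\Op(1)$, the claim follows.
\end{proof}

\subsection{Proofs of the theorems in Sections \ref{sec:3} and \ref{sec:4}}

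We quote the central limit theorem in the following form. Let the data be strictly stationary and let $Z$ be a real function of $\bX$. Suppose that one of these conditions holds:
\begin{enumerate}[(a)]
\item the data are i.i.d.~and $\E[Z^2]<\infty$;
\item $Z$ is bounded and $\sum_ma(m)<\infty$;
\item $\E[|Z|^{2+\delta}]<\infty$ and $\sum_ma(m)^{\delta/(2+\delta)}<\infty$ for some $\delta>0$.
\end{enumerate}
Then
\begin{equation}\label{eq:CLT}
\nu_N[Z]\lawto\mathrm N\big(0,\Sigma(Z)\big).
\end{equation}
Moreover, $\sum_k|\cov(Z^{(1)},\widetilde Z^{(k)})|<\infty$ whenever $Z$ and $\widetilde Z$ satisfy the same condition. Cases (b) and (c) are due to \citet{I62}; see \citet[Sections 17.2 and 18.5]{IL71}. The degenerate case $\Sigma(Z)=0$ is included because $\var(\nu_N[Z])\to\Sigma(Z)$.

\begin{proof}[Proof of Theorems \ref{thm:VaR} and \ref{thm:VaRmix}]
Fix $i\in[n]$. Since $F_i$ is continuous at $t_i$, we have $F_i(t_i)=1-\alpha$. So the increasing function $D_N(u)=\sqrt N(\widehat F_i(t_i+u/\sqrt N)-F_i(t_i))$ satisfies $\inf\{u:D_N(u)\ge0\}=\sqrt N(\widehat t_i-t_i)$. Lemma \ref{lem:cdf} and Lemma \ref{lem:mono}(ii) evaluate this infimum. Summing over $i$, we obtain
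$$
U_N:=\sqrt N(\widehat t_{n+1}-t_{n+1})=-\sum_{i=1}^n\frac{\nu_N[\id_{\{X_i\le t_i\}}]}{f_i(t_i)}+\op(1)=\Op(1).
$$
Now apply Lemma \ref{lem:cdf} to $S$, followed by Lemma \ref{lem:mono}(i):
$$
\sqrt N\big(\widehat G(\widehat t_{n+1})-G(t_{n+1})\big)=\nu_N[\id_{\{S\le t_{n+1}\}}]+g(t_{n+1})U_N+\op(1).
$$
By \eqref{eq:DQVaR} and its empirical version, dividing by $-\alpha$ gives \eqref{eq:linVaR}. The limit law follows from \eqref{eq:CLT} for the bounded variable $Z=\bA_\VaR^\top\bI$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:ES} and \ref{thm:ESmix}]
Since $S_+\le\sum_i(X_i)_+$, every linear combination $Z$ of the coordinates of $\bY$ satisfies (a) or (c). In particular, $\nu_N[Z]=\Op(1)$ for each coordinate. By Assumption \ref{ass:ES}, Lemma \ref{lem:es} thus applies to each $X_i$ at level $\alpha$, and to $S$ at level $\alpha^*$. Define
$$
D_N(u)=\sqrt N\left(\sum_{i=1}^n\widehat\ES_\alpha(X_i)-\widehat\ES_{\alpha^*+u/\sqrt N}(S)\right),
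$$
with the value $-\infty$ if $\alpha^*+u/\sqrt N\le0$ and $+\infty$ if $\alpha^*+u/\sqrt N\ge1$. This function is increasing, and Definition \ref{def:DQ} says exactly that
$$
\inf\{u:D_N(u)\ge0\}=\alpha\sqrt N\big(\wDQES(N)-\DQES(\bX)\big).
$$
By Proposition \ref{prop:level}, $\sum_i\ES_\alpha(X_i)=T=\ES_{\alpha^*}(S)$. Lemma \ref{lem:es}, used with $u=0$ for the marginals, therefore gives
$$
D_N(u)=\nu_N[\bA_\ES^\top\bY]+\frac{T-s}{\alpha^*}\,u+\op(1)\qquad\mbox{for each fixed }u.
$$
The slope equals $-c/\alpha>0$, so Lemma \ref{lem:mono}(ii) yields \eqref{eq:linES}. The limit law follows from \eqref{eq:CLT} for $Z=\bA_\ES^\top\bY/c$.
\end{proof}

\end{document}
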